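# Consistency of Contrastive Divergence with Annealed Learning Rate in Singular Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Wu and Wong [1] proved that contrastive divergence (CD) with annealed learning rate is consistent in exponential families when the number $m$ of MCMC transitions is large. The models for which CD was designed, such as Restricted Boltzmann Machines, lie outside that theory. Their likelihood is not concave, their parameters are not identifiable, and their Fisher information can be singular. We treat every real-analytic energy on compact sample and parameter spaces, with a reversible sampler and any $m\ge1$.

Let $D(\theta)$ be the Kullback–Leibler divergence from the true distribution to $p_\theta$. We prove a gap law for typical samples of size $n$: from any starting point, either $\limsup_t D(\theta_t)=\mathcal O(1/n)$ or $\liminf_t D(\theta_t)\ge\delta$, where $\delta>0$ does not depend on $n$. The first case has high probability when $D(\theta_0)\le\delta$. Random restarts, compared through their own MCMC samples, attain the same optimal rate without a good starting point. On a finite sample space we also show that, for arbitrary data, the training divergence can eventually oscillate only by a bounded factor. The proofs combine an approximate objective function for CD with resolution of singularities.

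## 1 Introduction

An energy-based model assigns to $x$ the density
$$p_\theta(x)=e^{-E(x;\theta)-\Lambda(\theta)},$$
where $\Lambda(\theta)$ is the normalizing term. Put $\phi=-\nabla_\theta E$. The average log-likelihood of $X_1,\dots,X_n$ has gradient $\frac1n\sum_i\phi(X_i;\theta)-\nabla\Lambda(\theta)$, and the second term is usually intractable. Hinton's CD algorithm [2] moves each $X_i$ by $m$ steps of a $p_\theta$-invariant Markov kernel $k_\theta$ to a point $X_i^{(m)}$, and iterates
$$g_{\rm cd}(\theta)=\frac1n\sum_{i=1}^n\big[\phi(X_i;\theta)-\phi(X_i^{(m)};\theta)\big],\qquad \theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta_t\,g_{\rm cd}(\theta_t)\big).\tag{1}$$
As in [3, 4], $\Pi_\Theta$ is the Euclidean projection onto the parameter space.

Jiang, Wu and Wong [1] separated two questions about (1).

- With the sample held fixed, how does $\theta_t$ behave as $t\to\infty$?
- How close are its limit points to the truth as $n\to\infty$, and what part does $m$ play?

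For exponential families and large $m$, they showed that weighted averages of the iterates are consistent at a rate close to $n^{-1/3}$. Fixed learning rates are treated in [3]. Glaser, Huang and Gretton [4] improved the rate to $n^{-1/2}$ for one pass over the data and to $\sqrt{\log n/n}$ for repeated passes. They also work in exponential families with large $m$, and leave general energies as an open direction.

Much less is known for Restricted Boltzmann Machines (RBMs). Yuille [5] gave sufficient conditions for convergence, but [1] explains why finite samples cannot be expected to meet them. The bias of $g_{\rm cd}$ decays with $m$ [6], and fixed points have been analyzed for Gaussian visible units [7]. On the negative side, the mean update is not a gradient [8], and the likelihood is observed to deteriorate in long runs [9].

Even a local theory meets a basic obstacle. If an RBM has more hidden units than it needs, the true parameters form a set with crossings and other singularities [10]. There the Fisher information degenerates and linearization gives no information. The restoring force is of higher order, so sampling error or the non-gradient part of the update might overwhelm it. For likelihood-based algorithms, local guarantees are available under strong concavity [11] and for particular singular mixtures [12]. Those algorithms have an objective function, which CD lacks.

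We show that neither effect prevails in any analytic model. For every $m\ge1$, all limit points of CD started near the true distribution satisfy
$$\mathrm{KL}(p_{\theta^*}\Vert p_\theta)=\mathcal O_{\mathbb P}(1/n),$$
which is the rate $n^{-1/2}$ in Hellinger distance. No identifiability or rank condition is needed.

Two facts drive the proof. First, the mean CD update has the form $-\nabla L+\mathcal O(L)$, where $L$ is a Dirichlet form of the log-likelihood ratio. Second, an analytic model can shrink its log-likelihood ratio by a very small change of parameter. This gives a gradient inequality of Łojasiewicz type [13] that survives sampling error down to the level $1/n$.

Section 2 states the results. Section 3 gives a normal form for the log-likelihood ratio, and Section 4 places two constraints on the sample. Section 5 constructs the approximate objective, and Section 6 follows it along the iterates. Section 7 proves the theorems, and Section 8 applies them to RBMs.

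## 2 Main Results

Let $\mathcal X\subset\mathbb R^p$ be compact, possibly finite, with a finite base measure of full support. We make two assumptions on the model.

**(A1)** The map $\theta\mapsto E(\cdot\,;\theta)\in C(\mathcal X)$ is real-analytic on a neighborhood of $\Theta$. That is, it is locally the sum of a power series converging absolutely in the supremum norm.

**(A2)** $\Theta\subset\mathbb R^d$ is a compact convex polytope with nonempty interior.

(A1) holds if $E$ is jointly analytic near $\mathcal X\times\Theta$. For finite $\mathcal X$ it says that each $E(x;\cdot)$ is analytic. When $\Theta$ is a box, the projection in (1) is weight clipping.

The next three assumptions concern the sampler.

**(A3)** $k_\theta$ is reversible with respect to $p_\theta$.

**(A4)** $\Vert k_\theta f-k_{\theta'}f\Vert_\infty\le\zeta\Vert\theta-\theta'\Vert\,\Vert f\Vert_\infty$ for all bounded measurable $f$.

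**(A5)** On the mean-zero functions in $\mathcal L_2(p_\theta)$, $k_\theta$ has norm at most $\alpha<1$.

(A4) and (A5) are the kernel assumptions of [1], and (A3) is additional. It holds for Metropolis–Hastings, random-scan Gibbs and the usual RBM sampler. It generally fails for a fixed-order sweep through the visible units.

The learning rates are deterministic and positive, and satisfy

**(A6)** $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

We also allow the average in (1) to run over $b$ indices drawn independently and uniformly at each iteration. For the full average, set $b=n$. Write $\mathbb P^{\mathbf x}$ for the law of the algorithm given the sample $\mathbf x$. Fix any $\theta^*\in\Theta$ and put
$$p_*=p_{\theta^*},\qquad D(\theta)=\mathrm{KL}(p_*\Vert p_\theta).$$
The data may come from a distribution $q$ slightly outside the model.

**Theorem 2.1.** *Assume (A1)–(A6) and let $m\ge1$. There are $\delta,\bar\eta,K>0$, depending only on the model, the sampler, $\theta^*$ and $m$, with the following property. Let $X_1,\dots,X_n\sim q$ be i.i.d., let $z\ge1$, and suppose*
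$$\varepsilon^2:=z/n+\Vert q-p_*\Vert_{\rm TV}^2\le\delta.$$
*With probability at least $1-e^{-z}$, the sample is such that for every $\theta_0\in\Theta$:*

*(a) $\mathbb P^{\mathbf x}$-almost surely,*
$$\limsup_{t\to\infty}D(\theta_t)\le K\varepsilon^2\qquad\text{or}\qquad\liminf_{t\to\infty}D(\theta_t)\ge\delta.$$

*(b) If $D(\theta_0)\le\delta$ and $\sup_t\eta_t\le\bar\eta$, the first alternative has $\mathbb P^{\mathbf x}$-probability at least $1-Kb^{-1}\sum_t\eta_t^2$.*

For $q=p_*$ and the full average, the error is at most $Kz/n$ with probability $1-e^{-z}-\mathcal O(1/n)$. By the usual two-point argument, no estimator has a better minimax order in a nonconstant model.

The second alternative cannot be removed, because an analytic likelihood may have poor local maxima. Restarts avoid it, and they can be compared without estimating $\Lambda$. Run $J$ independent copies of (1) from uniform random points of $\Theta$. At time $t$, call the iterates $\theta^1,\dots,\theta^J$ and draw $Y_i^j\sim k_{\theta^j}^m(X_i,\cdot)$ independently. Put
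$$S_{jl}=\frac1n\sum_{i=1}^n\big[E(X_i;\theta^j)-E(X_i;\theta^l)-E(Y_i^j;\theta^j)+E(Y_i^j;\theta^l)\big].$$
Let $\tilde\theta_t$ be a candidate $\theta^j$ that minimizes $\max_l(S_{jl}-S_{lj})$. This use of antisymmetric pairwise comparisons is borrowed from $\rho$-estimation [14].

**Theorem 2.2.** *In the setting of Theorem 2.1, suppose $\sup_t\eta_t\le\bar\eta$ and $K\sum_t\eta_t^2\le b/2$. There are $K',c_0>0$, with the same dependence as $K$, such that for the same samples*
$$\liminf_{t\to\infty}\mathbb P^{\mathbf x}\Big(D(\tilde\theta_t)\le K'\big(\varepsilon^2+\tfrac{\log J}{n}\big)\Big)\ge1-e^{-z}-e^{-c_0J}.$$

The last theorem concerns the first question of Section 1. It makes no assumption on the data or on the starting point. Let $\hat q$ be the empirical distribution and $\hat D(\theta)=\mathrm{KL}(\hat q\Vert p_\theta)$.

**Theorem 2.3.** *Assume (A1)–(A6) and that $\mathcal X$ is finite. There are $K,\bar\eta>0$, depending only on the model and the sampler, such that for every sample, every $m\ge 1$ and every $\theta_0$,*
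$$\limsup_{t\to\infty}\hat D(\theta_t)\le K\liminf_{t\to\infty}\hat D(\theta_t)\qquad\mathbb P^{\mathbf x}\text{-almost surely}.$$
*If $\sup_t\eta_t\le\bar\eta$ and $\hat D(\theta_0)\le u$ with $u>0$, then $\sup_t\hat D(\theta_t)\le Ku$ with probability at least $1-Kb^{-1}u^{-4}\sum_t\eta_t^2$.*

So CD, although it is not a descent method, can lose only a constant factor of an arbitrarily accurate fit. On a finite $\mathcal X$, the constants of Theorems 2.1 and 2.2 can also be chosen independently of $m$.

These results concern the distributions $p_{\theta_t}$, and we do not claim that $\theta_t$ converges to a single point. The proofs give no explicit value for $\delta$, $c_0$ or $K$. For RBMs, Section 8 gives an explicit asymptotic coefficient of $1/n$.

Below, $c,C>0$ may change from line to line. They never depend on $n$, $z$, $q$, the sample, the batch size or the learning rates. We write $U\asymp V$ for $cV\le U\le CV$.

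## 3 Normal Form of Log-likelihood Ratio

Put
$$r_\theta=\log(p_\theta/p_*),\qquad\rho(\theta)=\Vert r_\theta\Vert_{\mathcal L_2(p_*)}.$$
By (A1), both $\theta\mapsto r_\theta\in C(\mathcal X)$ and $\rho^2$ are analytic on a connected open set $U\supset\Theta$. We may assume $\rho\not\equiv0$.

Write $\Theta=\{\pi_1\ge0,\dots,\pi_N\ge0\}$ with nonconstant affine functions $\pi_i$. The directions along the face containing $\theta$ form the space
$$T_\theta=\{v:\ v\cdot\nabla\pi_i=0\text{ whenever }\pi_i(\theta)=0\}.$$

Part (a) of the next lemma is Watanabe's standard form [10]. Part (b) is an approximate Euler identity: it supplies a short vector along which the derivative of $r_\theta$ is nearly $r_\theta$ itself.

**Lemma 3.1.** *There are $\gamma\in(0,1]$, $\rho_0>0$ and a class $\Psi\subset C(\mathcal X)$, which is a finite union of Lipschitz images of $[-1,1]^d$, such that for every $\theta\in\Theta$, with $\rho=\rho(\theta)$:*

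*(a) $r_\theta=\lambda\psi$ for some $\psi\in\Psi$ and $|\lambda|\le C\rho$. In particular $\Vert r_\theta\Vert_\infty\le C\rho$.*

*(b) If $\rho\le\rho_0$, there are $v\in T_\theta$, $\psi'\in\Psi$ and $\lambda'\in\mathbb R$ with*
$$v\cdot\nabla r_\theta=r_\theta+\lambda'\psi',\qquad\Vert v\Vert\le C\rho^\gamma,\qquad|\lambda'|\le C\rho^{1+\gamma}.$$

*Proof.* We use Hironaka's theorem in the form of [15, Corollary 4.9]. For an analytic function $F\not\equiv0$ on $U$, there is a proper surjective analytic map $\Phi$ from a $d$-dimensional analytic manifold onto $U$ with the following property. Around each point there are centered coordinates $u$ in which $F\circ\Phi$ is a monomial times a nonvanishing analytic function.

Apply this to $F=\rho^2\prod_i\pi_i$. By unique factorization of convergent power series, each factor also has this form. Since $\rho^2\ge0$, its exponents are even. Thus
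$$\rho^2(\Phi(u))=u^{2\kappa}w_0(u),\qquad\pi_i(\Phi(u))=u^{\kappa^{(i)}}w_i(u),$$
with multi-indices $\kappa,\kappa^{(i)}$ and nonvanishing $w_0,w_i$.

Expand $r_{\Phi(u)}=\sum_\iota R_\iota u^\iota$ in $C(\mathcal X)$. For $f\in\mathcal L_2(p_*)$, the analytic function $\langle r_{\Phi(u)},f\rangle$ is $\mathcal O(|u^\kappa|)$. Its coefficients therefore vanish unless $\iota\ge\kappa$ coordinatewise. Since $p_*$ has full support, the same holds for the $R_\iota$. Hence
$$r_{\Phi(u)}=u^\kappa\psi(u)$$
with $\psi$ analytic.

Cover the compact set $\Phi^{-1}(\Theta)$ by finitely many closed coordinate cubes, on neighborhoods of which these representations hold. Let $\Psi$ consist of all values of $\psi$ and its first partial derivatives on these cubes. On each cube $|u^\kappa|\asymp\rho$, which proves (a).

For (b), choose $\rho_0\le1$ smaller than the minimum of $\rho$ on every cube with $\kappa=0$. Let $1/\gamma$ be the largest total degree of any $\kappa$. If $\theta=\Phi(u)$ and $\rho\le\rho_0$, some $j$ with $\kappa_j>0$ has $|u_j|\le C\rho^\gamma$. Put $v=u_j\partial_j\Phi(u)/\kappa_j$. The chain rule gives
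$$v\cdot\nabla r_\theta=r_\theta+\kappa_j^{-1}u_ju^\kappa\,\partial_j\psi(u),$$
and both bounds follow. Likewise $v\cdot\nabla\pi_i=\kappa_j^{-1}u^{\kappa^{(i)}}(\kappa^{(i)}_jw_i+u_j\partial_jw_i)$, which vanishes when $\pi_i(\theta)=0$. So $v\in T_\theta$. ∎

## 4 Constraints on Data Sample

Write $P_\theta=k_\theta^m$, which satisfies (A4) with constant $m\zeta$. Let $\nu=\hat q-p_*$, and write $\nu f$ for $\int f\,d\nu$.

Metropolis kernels need not be differentiable in $\theta$, so the analysis also uses a smoothed kernel. Fix a smooth probability density $\chi$ supported in the unit ball of $\mathbb R^d$, and put
$$\tilde P_\theta=\int P_{\Pi_\Theta(\theta+w/n)}\,\chi(w)\,dw.$$
If $\Vert f\Vert_\infty\le1$ and $\theta\in\Theta$, then $|\tilde P_\theta f-P_\theta f|\le C/n$. The first and second $\theta$-derivatives of $\tilde P_\theta f$ are bounded by $C$ and $Cn$. Put $\bar\varepsilon^2=\varepsilon^2+(\log n)/n$.

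**Lemma 4.1.** *With probability at least $1-e^{-z}$,*
$$\sup_{\theta\in\Theta,\,\psi\in\Psi}|\nu(I-P_\theta)\psi|\le C\varepsilon,\qquad\sup_{\theta\in\Theta,\,\psi\in\Psi}\Vert\nu\,\nabla_\theta\tilde P_\theta\psi\Vert\le C\bar\varepsilon.\tag{2}$$

The proof is in the Appendix. By Lemma 3.1(a), these constraints bound the sampling error of $r_\theta$ in proportion to $\rho(\theta)$, however small that is.

## 5 Approximate Objective of CD under $\mathbb P^{\mathbf x}$

Given the past, $g_{\rm cd}(\theta_t)$ has total variance at most $C/b$. Its mean is $G(\theta_t)$, where
$$G(\theta)=\hat q\big[(I-P_\theta)\nabla\log p_\theta\big].$$
This field is bounded and Lipschitz, uniformly in the sample.

Call a pair $(L,G)$ *admissible*, with constants $C_1\ge1$ and $\beta\in[1/2,1]$, if $0\le L\le C_1$, $\Vert G\Vert\le C_1$, $G$ is $C_1$-Lipschitz, and
$$|L(\theta+\Delta)-L(\theta)+G(\theta)\cdot\Delta|\le C_1L(\theta)^\beta\Vert\Delta\Vert+C_1\Vert\Delta\Vert^2\tag{3}$$
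whenever $\theta,\theta+\Delta\in\Theta$. Such an $L$ is Lipschitz.

Let $s(\theta)$ be the length of the orthogonal projection of $G(\theta)$ onto $T_\theta$. Call an interval $[a,A]$ *steep* if
$$s(\theta)\ge8C_1L(\theta)^\beta\quad\text{whenever }a\le L(\theta)\le A.$$
On a steep interval of levels, the gradient part of (3) dominates the error.

We build $L$ from the Dirichlet form
$$\mathcal E_\theta(f,g)=\int f\,(I-P_\theta)g\,dp_\theta=\tfrac12\iint[f(x)-f(y)][g(x)-g(y)]\,p_\theta(dx)P_\theta(x,dy).$$
The second equality uses (A3). By (A5),
$$(1-\alpha^m)\mathrm{Var}_\theta f\le\mathcal E_\theta(f,f)\le2\,\mathrm{Var}_\theta f.\tag{4}$$

**Lemma 5.1.** *Let $\mu$ be a density such that $f_\theta=\log(p_\theta/\mu)$ satisfies $\Vert f_\theta\Vert_\infty\le B\min\{1,\Vert f_\theta\Vert_{\mathcal L_2(\mu)}\}$ on $\Theta$. Put*
$$L_\mu(\theta)=\tfrac12\mathcal E_\theta(f_\theta,f_\theta),\qquad G_\mu(\theta)=\mu[(I-P_\theta)\nabla f_\theta].$$
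*Then*
$$L_\mu\asymp\Vert f_\theta\Vert^2_{\mathcal L_2(\mu)}\asymp\mathrm{KL}(\mu\Vert p_\theta),\qquad G_\mu=-\mathcal E_\theta(f_\theta,\nabla f_\theta)+\mathcal O(L_\mu),\tag{5}$$
*and $(L_\mu,G_\mu)$ is admissible with $\beta=1$. The constants depend on $\mu$ only through $B$.*

*Proof.* Write $f=f_\theta$. Since $f$ is bounded and $\mu[e^f]=1$,
$$\mathrm{KL}(\mu\Vert p_\theta)=\mu[e^f-1-f]\asymp\mu[f^2]\asymp\mathrm{Var}_\mu(e^f)\asymp\mathrm{Var}_\mu f\asymp\mathrm{Var}_\theta f.$$
With (4), this gives the first part of (5). For the second, note that $G_\mu=\mathcal E_\theta(e^{-f},\nabla f)$, that $e^{-f}=1-f+\mathcal O(f^2)$, and that $\mathcal E_\theta(1,\cdot)=0$.

Now let $f'=f_{\theta+\Delta}$. The Lipschitz continuity of $p_\theta$ and $P_\theta$ gives
$$|\mathcal E_{\theta+\Delta}(f',f')-\mathcal E_\theta(f',f')|\le C\Vert\Delta\Vert\,\Vert f'\Vert_\infty^2\le CL_\mu(\theta)\Vert\Delta\Vert+C\Vert\Delta\Vert^2.$$
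The symmetry of $\mathcal E_\theta$ gives
$$\tfrac12\mathcal E_\theta(f',f')-\tfrac12\mathcal E_\theta(f,f)=\mathcal E_\theta(f,\nabla f)\cdot\Delta+\mathcal O(\Vert\Delta\Vert^2).$$
These two estimates and (5) imply (3). ∎

To second order, Hinton's objective [2] is $\frac12\langle f,(I-P_\theta^2)f\rangle$, whereas $L_\mu$ is $\frac12\langle f,(I-P_\theta)f\rangle$. It is the latter whose gradient matches the CD update to first order.

The empirical distribution need not have a density. We therefore apply Lemma 5.1 to $\mu=p_*$, as Lemma 3.1(a) permits, and add a linear correction. Put
$$H(\theta)=\mathcal E_\theta(r_\theta,r_\theta)\asymp\rho^2(\theta)\asymp D(\theta).$$
Let $Z\ge0$ be the least number such that both $|\nu(I-P_\theta)r_\theta|$ and $|\nu(I-\tilde P_\theta)r_\theta|$ are at most $Z\sqrt{H(\theta)}$ whenever $\rho(\theta)\le\sqrt\varepsilon$. With $\beta=1-\gamma/4$, define
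$$L(\theta)=\tfrac12H(\theta)-\nu(I-\tilde P_\theta)r_\theta+Z^2+\bar\varepsilon^{2/\beta},\qquad a_n=8Z^2+2\bar\varepsilon^{2/\beta}.$$

**Lemma 5.2.** *There are constants $\delta_1,A\in(0,1]$ such that, if (2) holds and $\varepsilon^2\le\delta_1$, then*
$$a_n\le C\varepsilon^2,\qquad H/4\le L\le H+a_n/2,\tag{6}$$
*the pair $(L,G)$ is admissible with exponent $\beta$ and a constant $C_1\le C$, and $[a_n,A]$ is steep.*

*Proof.* By (2) and Lemma 3.1(a), the two quantities defining $Z$ are at most $C\varepsilon\rho$ on all of $\Theta$. Thus $Z\le C\varepsilon$. Since $(\log n/n)^{1/\beta}\le C/n$, we get $a_n\le C\varepsilon^2$.

If $\rho>\sqrt\varepsilon$ and $\delta_1$ is small, then $C\varepsilon\rho\le H/4$. Hence for every $\theta$,
$$\max\{|\nu(I-P_\theta)r_\theta|,\ |\nu(I-\tilde P_\theta)r_\theta|\}\le H/4+Z^2.\tag{7}$$
This proves (6), and also $\bar\varepsilon^2\le L^\beta$.

*Admissibility.* We have $G=G_{p_*}+\nu(I-P_\theta)\nabla r_\theta$. With $\theta'=\theta+\Delta$, the increment of $\nu(I-\tilde P_\theta)r_\theta$ equals
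$$\nu(I-\tilde P_{\theta'})(r_{\theta'}-r_\theta)-\nu(\tilde P_{\theta'}-\tilde P_\theta)r_\theta.$$
The first term is $\nu(I-P_\theta)\nabla r_\theta\cdot\Delta+\mathcal O(\Vert\Delta\Vert/n+\Vert\Delta\Vert^2)$. The second is $\mathcal O(\rho\bar\varepsilon\Vert\Delta\Vert)$, by (2) along the segment from $\theta$ to $\theta'$. Since $\rho^2+\rho\bar\varepsilon+1/n\le CL^\beta$, Lemma 5.1 yields (3).

*Steepness.* Let $a_n\le L(\theta)\le A$. By (6),
$$H\ge L/2\ge4Z^2+\bar\varepsilon^{2/\beta}.$$
So $L\asymp\rho^2$ and $\varepsilon\le C\rho^\beta$, and the right side of (7) is at most $H/2$. For small $A$, Lemma 3.1(b) supplies $v\in T_\theta$. By (5) and (2),
$$\begin{aligned}-G(\theta)\cdot v&=\mathcal E_\theta(r_\theta,r_\theta+\lambda'\psi')-\nu(I-P_\theta)(r_\theta+\lambda'\psi')+\mathcal O(\rho^2\Vert v\Vert)\\&\ge H/2-C\rho^{2+\gamma}-C\varepsilon\rho^{1+\gamma}\ \ge\ H/2-C\rho^{2+3\gamma/4}.\end{aligned}$$
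For small $A$ this is at least $H/4$. Dividing by $\Vert v\Vert\le C\rho^\gamma$ gives
$$s(\theta)\ge c\rho^{2-\gamma}\ge cL^{-\gamma/4}L^\beta.$$
Decrease $A$ until $cA^{-\gamma/4}\ge8C_1$. ∎

For arbitrary data on a finite space, some levels may fail to be steep. The next lemma shows that a steep interval is never far above a given level. Let $p_{\min}$ be the least probability of any state under any $\theta\in\Theta$.

**Lemma 5.3.** *Let $\mathcal X$ be finite and $\min_x\hat q(x)\ge p_{\min}/2$. For the pair $(L_{\hat q},G)$ and every $u>0$, there is a steep interval $[a,4a]$ with $u\le a\le Cu$.*

The proof, given in the Appendix, adapts the method of [13, 16], which follows a curve through points of small gradient. Here the Dirichlet form varies along the curve as well.

## 6 Long-run Behavior of $\theta_t$ under $\mathbb P^{\mathbf x}$

Throughout this section $(L,G)$ is admissible and $\bar\eta=1/(4C_1^3)$. We show that the iterates descend through a steep interval and do not climb back. The first lemma treats one noiseless step, and is proved in the Appendix.

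**Lemma 6.1.** *Let $[a,A]\subset(0,1]$ be steep, $\eta\le\bar\eta$, and $y'=\Pi_\Theta(y+\eta G(y))$. If $L(y)\le A/2$, then*
$$L(y')\le\max\{a,\ L(y)-\eta a^2\}.$$

Next we compare the algorithm with noiseless steps over blocks of time, as in the ODE method [17]. Suppose all $\eta_t\le\bar\eta$. Choose $0=t_0<t_1<\cdots$ so that the learning rates in each block $[t_j,t_{j+1})$ have sum in $[1,2]$. In block $j$, start the noiseless recursion $y_{t+1}=\Pi_\Theta(y_t+\eta_tG(y_t))$ at $y_{t_j}=\theta_{t_j}$, and put
$$e_j=\max_{t_j\le t\le t_{j+1}}|L(\theta_t)-L(y_t)|.$$

**Lemma 6.2.** *For $u>0$,*
$$\sum_j\mathbb P^{\mathbf x}(e_j>u)\le Cb^{-1}u^{-2}\sum_t\eta_t^2.$$
*In particular $e_j\to0$ almost surely.*

*Proof.* Projection is nonexpansive. Given the past, the mean of $\Vert\theta_{t+1}-y_{t+1}\Vert^2$ is therefore at most $(1+C_1\eta_t)^2\Vert\theta_t-y_t\Vert^2+C\eta_t^2/b$. So within block $j$,
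$$\Vert\theta_t-y_t\Vert^2\prod_{i=t_j}^{t-1}(1+C_1\eta_i)^{-2}+\frac Cb\sum_{i=t}^{t_{j+1}-1}\eta_i^2$$
is a nonnegative super-martingale. The product is at least $e^{-4C_1}$. Apply the maximal inequality and the Lipschitz property of $L$, and sum over $j$. The last claim follows from the Borel–Cantelli lemma. ∎

**Lemma 6.3.** *Let $[a,A]$ be steep, with $0<4a\le A\le1$.*

*(i) Almost surely, $\liminf_tL(\theta_t)<A/4$ implies $\limsup_tL(\theta_t)\le3a$.*

*(ii) Suppose $\sup_t\eta_t\le\bar\eta$ and $L(\theta_0)\le A/2$. With probability at least $1-Cb^{-1}A^{-4}\sum_t\eta_t^2$, both $\sup_tL(\theta_t)\le A$ and $\limsup_tL(\theta_t)\le3a$.*

*Proof.* For (i) we may discard finitely many iterations, so assume $\eta_t\le\bar\eta$ throughout. Let $a'\in[a,A/4]$. If $L(\theta_{t_j})\le A/2$ and $e_j\le a'^2/2$, then Lemma 6.1 applied to $[a',A]$ gives
$$\begin{aligned}\max_{t_j\le t\le t_{j+1}}L(\theta_t)&\le\max\{a',L(\theta_{t_j})\}+a',\\L(\theta_{t_{j+1}})&\le\max\{2a',\ L(\theta_{t_j})-a'^2/2\}\le A/2.\end{aligned}\tag{8}$$

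Almost surely, $e_j\le a^2/2$ for all $j$ beyond some $j_0$. If $L(\theta_{t_j})\le A/2$ for one such $j$, iterating (8) with $a'=a$ gives $\limsup_tL(\theta_t)\le3a$.

In case (i), some block $j>j_0$ contains a time with $L(\theta_t)<A/4$. Since $e_j\le A/8$, we have $L(y_t)\le3A/8$. By Lemma 6.1 this bound persists to the end of the block. Hence $L(\theta_{t_{j+1}})\le A/2$, as required.

In case (ii), take $a'=A/4$. By Lemma 6.2, every $e_j$ is at most $a'^2/2$ with the stated probability. Then (8) gives $\sup_tL(\theta_t)\le A$, and $L(\theta_{t_j})\le A/2$ for every $j$. ∎

## 7 Convergence of CD to True Distribution

It remains to combine the steep intervals of Section 5 with Lemma 6.3.

*Proof of Theorem 2.1.* Take a sample satisfying (2), and use $L$, $a_n$ and $A$ from Lemma 5.2. By (6) and $H\asymp D$, we can choose $\delta\le\delta_1$ so that $\varepsilon^2\le\delta$ has two consequences: $4a_n\le A$, and $L(\theta)\le A/5$ whenever $D(\theta)\le\delta$.

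If $\liminf_tD(\theta_t)<\delta$, Lemma 6.3(i) gives, almost surely,
$$\limsup_{t\to\infty}H(\theta_t)\le12a_n=96Z^2+24\bar\varepsilon^{2/\beta}.\tag{9}$$
Since $a_n\le C\varepsilon^2$, this proves (a). Under the hypotheses of (b), Lemma 6.3(ii) gives (9) with the required probability. ∎

*Proof of Theorem 2.2.* The set $\{D\le\delta\}$ occupies a positive fraction $2c_0$ of the volume of $\Theta$. By Theorem 2.1(b), each run satisfies the first alternative with probability at least $c_0$. Hence
$$\liminf_{t\to\infty}\mathbb P^{\mathbf x}\big(\min_jD(\theta^j)\le2K\varepsilon^2\big)\ge1-e^{-c_0J}.$$

Fix the candidates, and write $r_j,\rho_j,\mathcal E_j$ for the quantities at $\theta^j$. Put $u^2=\varepsilon^2+(\log J)/n$. Normalizing terms cancel in $S_{jl}$, so its conditional mean is
$$\mathcal E_j(e^{-r_j},r_l-r_j)+\nu(I-P_{\theta^j})(r_l-r_j).$$
By (2), the second term is $\mathcal O(\varepsilon(\rho_j+\rho_l))$. Also $\Vert r_l-r_j\Vert_\infty\le C(\rho_j+\rho_l)$. By Hoeffding's inequality, with probability at least $1-e^{-z}$ every $S_{jl}$ is within $Cu(\rho_j+\rho_l)$ of its mean.

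The double-integral formula for $\mathcal E_j$ gives $h_j:=-\mathcal E_j(e^{-r_j},r_j)\asymp\rho_j^2$ and $|\mathcal E_j(e^{-r_j},r_l)|\le C\rho_j\rho_l$. Therefore
$$S_{jl}-S_{lj}=h_j-h_l+\mathcal O\big(\rho_j\rho_l+u\rho_j+u\rho_l\big).$$
Let $o$ minimize $\rho_j$, and put $w=\rho_o+u$. Then
$$\max_l(S_{ol}-S_{lo})\le\max_l\,(Cw^2+Cw\rho_l-c\rho_l^2)\le Cw^2.$$
The selected index $j$ thus satisfies
$$c\rho_j^2-Cw\rho_j-Cw^2\le S_{jo}-S_{oj}\le Cw^2.$$
So $\rho_j\le Cw$, which proves the theorem. ∎

*Proof of Theorem 2.3.* If $\min_x\hat q(x)<p_{\min}/2$, Pinsker's inequality gives $p_{\min}^2/2\le\hat D\le\log(1/p_{\min})$ on $\Theta$. Both claims are then immediate.

Otherwise take $L=L_{\hat q}\asymp\hat D$. For each rational $u>\liminf_tL(\theta_t)$, Lemma 5.3 gives a steep interval $[a,4a]$ with $u\le a\le Cu$. If $4a\le1$, Lemma 6.3(i) gives $\limsup_tL(\theta_t)\le3a$. If $4a>1$, boundedness of $L$ gives $\limsup_tL(\theta_t)\le Ca$. Letting $u$ decrease to the lower limit proves the first claim.

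For the second claim, $L(\theta_0)\le Cu$. Choose a steep interval $[a,4a]$ with $L(\theta_0)\le a\asymp u$. Apply Lemma 6.3(ii) if $4a\le1$, and boundedness of $L$ otherwise.

It remains to remove the dependence on $m$. All constants depend on $P_\theta$ only through $\alpha$ and its Lipschitz constant. On a finite space, $\Vert k_\theta^if-p_\theta[f]\Vert_\infty\le p_{\min}^{-1/2}\alpha^i\Vert f\Vert_\infty$. Also
$$k_{\theta'}^m-k_\theta^m=\sum_{i<m}k_{\theta'}^{m-1-i}(k_{\theta'}-k_\theta)k_\theta^i,$$
and $k_{\theta'}-k_\theta$ annihilates constants. So the Lipschitz constant is at most $\zeta p_{\min}^{-1/2}/(1-\alpha)$ for every $m$. The same remark applies to Theorems 2.1 and 2.2. ∎

## 8 Example: CD for Restricted Boltzmann Machine

An RBM with visible units $x\in\{0,1\}^p$ and hidden units $h\in\{0,1\}^\ell$ has $d=p\ell+p+\ell$ parameters. Its visible energy is
$$E(x;\theta)=-w_0\cdot x-\sum_{j=1}^\ell\log\big(1+e^{c_j+w_j\cdot x}\big),$$
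which is analytic. Let $\Theta$ be any box. The block Gibbs kernel is $k_\theta(x,y)=\sum_hp_\theta(h|x)p_\theta(y|h)$. The expression
$$p_\theta(x)k_\theta(x,y)=\sum_hp_\theta(h)\,p_\theta(x|h)\,p_\theta(y|h)$$
is symmetric, so (A3) holds. The entries of $k_\theta$ are smooth and bounded below on $\Theta$, which gives (A4) and (A5).

All three theorems therefore apply to CD-1 on every RBM, with any number of redundant hidden units. Using sampled hidden states in the update changes neither $G$ nor the variance bound. Theorems 2.1 and 2.2 likewise apply to networks with tanh or softplus activations on a cube, sampled by Gaussian random-walk Metropolis.

The smallest RBM already shows the role of Lemma 3.1. In $\pm1$ coding, with two visible units, one hidden unit and no biases,
$$p_\theta(x)=\tfrac14(1+x_1x_2\tanh\theta^{(1)}\tanh\theta^{(2)}).$$
For the uniform target, the true parameters form the cross $\theta^{(1)}\theta^{(2)}=0$, and the Fisher information vanishes at its center. Where $|\theta^{(1)}|\le|\theta^{(2)}|$, one may take $v=(\theta^{(1)},0)$ and $\gamma=1/2$.

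For general RBMs, (9) gives a coefficient that is polynomial in the size of the network, apart from the spectral gap. By comparison, the empirical distribution has asymptotic error of order $2^p/n$.

**Proposition 8.1.** *For an RBM, let $q=p_*$, $b=n$, $D(\theta_0)\le\delta$, and fix learning rates satisfying (A6) and $\sup_t\eta_t\le\bar\eta$. There is an absolute constant $C_0$ such that for every $z\ge1$,*
$$\limsup_{n\to\infty}\mathbb P\left(\limsup_{t\to\infty}D(\theta_t)>C_0\,\frac{dp\,(p+\ell+\log m)+z}{(1-\alpha^m)\,n}\right)\le e^{-z}.$$

The proof is in the Appendix.

## 9 Appendix

### Proof of Lemma 4.1

The classes $\{(I-P_\theta)\psi\}$ and $\{\partial_{\theta_i}\tilde P_\theta\psi\}$ are uniformly bounded. Each is a finite union of images of compact subsets of $\mathbb R^{2d}$, under maps with Lipschitz constants $C$ and $Cn$ respectively. Their covering numbers in the supremum norm at radius $u\le1$ are at most $(C/u)^{2d}$ and $(Cn/u)^{2d}$.

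The entropy integral bound [18, Section 2.14] shows that the expected suprema of $|(\hat q-q)f|$ over the two classes are at most $C/\sqrt n$ and $C\sqrt{(1+\log n)/n}$. By the bounded differences inequality, each supremum exceeds its mean by more than $C\sqrt{z/n}$ with probability at most $e^{-z}/2$. Finally, $|(q-p_*)f|\le C\Vert q-p_*\Vert_{\rm TV}$ on both classes. ∎

### Proof of Lemma 5.3

We use the o-minimal structure of globally subanalytic sets. Definable choice, the monotonicity theorem and uniform finiteness [19, Section 4] give the following fact.

*If $S$ is a globally subanalytic set of triples $(\xi,\tau,w)$ with $\tau\in\mathbb R$, there is an integer $M$ such that, for each $\xi$, the set $S_\xi=\{\tau:\exists w,\ (\xi,\tau,w)\in S\}$ is a union of at most $M$ points and open intervals. On each of these intervals there is a choice $w(\tau)$ with $(\xi,\tau,w(\tau))\in S$ whose coordinates are $C^1$ and monotone.*

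Identify functions on $\mathcal X$ with Euclidean vectors. Then $\mathcal E_\theta(f,g)=f^TW_\theta g$ for a symmetric matrix $W_\theta$ with entries in $[-1,1]$. Put $f=\log p_\theta-\xi$. Let $S$ consist of all $(\xi,\tau,(\theta,W))$ such that $\theta\in\Theta$, $W$ is symmetric with entries in $[-1,1]$, and
$$\tau=\Vert f\Vert^2>0,\qquad f^TWf\ge c\tau,\qquad|f^TW(v\cdot\nabla f)|\le C\tau\Vert v\Vert\ \text{ for all }v\in T_\theta.$$
This set is globally subanalytic, since $\log p_\theta$ is analytic near the compact polytope $\Theta$. Because $W$ is a free variable, the kernel itself need not be subanalytic.

Take $\xi=\log\hat q$. By (5), we can fix $c$ and $C$ so that every $\theta$ with $s(\theta)<8C_1L_{\hat q}(\theta)$ gives a point of $S$ with $W=W_\theta$.

On one of the intervals of $S_\xi$, take the curve $(\theta(\tau),W(\tau))$ provided above and put $Q=f^TWf\asymp\tau$. Any active constraint $\pi_i(\theta(\tau))=0$ is at a minimum in $\tau$, so $\dot\theta\in T_\theta$. Hence
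$$|\dot Q|\le2|f^TW(\dot\theta\cdot\nabla f)|+|f^T\dot Wf|\le CQ\,(\Vert\dot\theta\Vert+\Vert\dot W\Vert).$$
The coordinates of the curve are bounded and monotone, so its length is bounded. Thus $\log Q$, and with it $\log\tau$, varies by at most $C$ on the interval.

Since $L_{\hat q}\asymp\Vert f\Vert^2$, the levels at which steepness fails lie in at most $M$ intervals of the form $[u',Cu']$. Together these meet a bounded number of the intervals $[4^iu,4^{i+1}u]$, $i\ge0$. So one of these intervals, with $i\le C$, is steep. ∎

### Proof of Lemma 6.1

Put $\Delta=y'-y$ and $L'=L(y')$. The vector $\eta G(y)-\Delta$ lies in the normal cone of $\Theta$ at $y'$. It is therefore orthogonal to $T_{y'}$, and has nonnegative inner product with $\Delta$. With the Lipschitz property of $G$, this gives
$$s(y')\le2\Vert\Delta\Vert/\eta,\qquad G(y')\cdot\Delta\ge(1/\eta-C_1)\Vert\Delta\Vert^2.$$
Apply (3) at $y'$ with increment $-\Delta$. Since $\eta\le1/(4C_1)$,
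$$L'\le L(y)-\frac{\Vert\Delta\Vert^2}{2\eta}+C_1L'^\beta\Vert\Delta\Vert.\tag{10}$$
Maximizing the right side over $\Vert\Delta\Vert$ gives
$$L'\le L(y)+\eta C_1^2L'^{2\beta}/2\le L(y)+L'/8.$$
So $L'\le2L(y)\le A$.

If $L'\ge a$, steepness gives $\Vert\Delta\Vert\ge4\eta C_1L'^\beta$. Then (10) yields
$$L'\le L(y)-\frac{\Vert\Delta\Vert^2}{4\eta}\le L(y)-\eta a^2.\qquad∎$$

### Proof of Proposition 8.1

Apply Theorem 2.1 with confidence parameter $\log n$. With probability tending to one, (9) holds, and its last term is $o(1/n)$. As $\rho\to0$, both $2D(\theta)$ and $\mathrm{Var}_\theta r_\theta$ equal $(1+o(1))\rho^2$. So by (4),
$$\limsup_tD(\theta_t)\le\frac{(48+o(1))Z^2}{1-\alpha^m}+o(1/n).$$

On $\{\rho\le\sqrt\varepsilon\}$ we have $r_\theta=p_\theta/p_*-1+\mathcal O(\rho^2)$ uniformly in $x$. Reversibility gives $\Vert(I-P_\theta)r_\theta\Vert^2_{\mathcal L_2(p_\theta)}\le2H$. Also $\Vert\nu\Vert_{\rm TV}=\mathcal O_{\mathbb P}(n^{-1/2})$. Together these imply
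$$Z\le\sup_{f\in\mathcal F}|\nu f|+o_{\mathbb P}(n^{-1/2}),$$
where $\mathcal F$ consists of the functions $\lambda(I-P_\theta)(p_\theta/p_*)$, with $\lambda\in\mathbb R$ and $\theta\in\Theta$, whose $\mathcal L_2(p_*)$ norm is at most 2.

In the rest of the proof $C$ is absolute. The unnormalized weights $\omega(x,h)$ are monomials of degree at most $d$ in the exponentials of the $d$ parameters. The entries of $k_\theta$ have the positive common denominator
$$\prod_x\Big(\sum_h\omega(x,h)\Big)\cdot\prod_h\Big(\sum_x\omega(x,h)\Big).$$
Thus, for fixed $x$ and $u$, the condition $f(x)>u$ is one polynomial inequality in $d+1$ variables, of degree at most $N=md(2^p+2^\ell)+d+1$.

A class defined by one such inequality has VC dimension at most $C(d+1)\log(12N)$ [20, Theorem 8.3]. So the subgraphs of $\mathcal F$ have VC dimension at most $V=Cd(p+\ell+\log m)$. The envelope $2p_*^{-1/2}$ has $\mathcal L_2(p_*)$ norm $2^{1+p/2}$. By [18, Theorem 2.6.7], the covering number of $\mathcal F$ in $\mathcal L_2(p_*)$ at radius $u\le2$ is at most $(C2^{p/2}/u)^{CV}$.

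The vector $\sqrt n\,\nu$ converges in law to a Gaussian vector $\mathbb G$ with $\mathrm{Var}(\mathbb Gf)\le p_*[f^2]$. Dudley's bound gives $\mathbb E\sup_{\mathcal F}|\mathbb Gf|\le C\sqrt{Vp}$. Gaussian concentration then gives $\sup_{\mathcal F}|\mathbb Gf|^2<C(Vp+z)$ with probability at least $1-e^{-z}$. The supremum is a continuous function of a finite-dimensional vector, so the proposition follows. ∎
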